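# Conditioning a GFlowNet on Any Modular Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratum-Conditioned (SC) GFlowNets split a discrete space into bins of a modular function and assign one sampler to each bin. However, deciding whether a bin is reachable is NP-complete in general and has been shown tractable only for symmetric juntas. The Doob $h$-transform describing the ideal samplers also comes without an efficient algorithm. We show that both difficulties are governed by the *resolution* of the bins. For every modular function on $n$ components and $K$ bins of equal width, reachability is decided exactly with $O(nK)$ arithmetic operations. When the reward is computed by a decomposable circuit, we approximate the Doob transform at every state to any relative error, in deterministic polynomial time, and sample each bin exactly. The key step extends approximate knapsack counting from one threshold to two. For product and hidden Markov rewards, the running time is linear in $K$, which is optimal under the Strong Exponential Time Hypothesis (SETH). We also characterize the spaces with tractable reachability, and treat determinantal rewards and several modular functions for most positions of the thresholds.

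## 1 Introduction

Consider a reward $R$ on a large space $\mathcal X$ of objects built one component at a time. A GFlowNet (Bengio et al., 2021) learns a policy that builds $x\in\mathcal X$ with probability proportional to $R(x)$. To improve exploration, da Silva, Souza and Lahlou (2026) introduced SC GFlowNets. These bin the values of a modular function $\psi$ into $K$ *strata* and confine each sampler of a mixture to one stratum.

Three results support their method. A sampler must *mask* the transitions after which its stratum is unreachable, and computing this mask is NP-complete for general $\psi$ (their Proposition 5.6). It takes polynomial time for a *symmetric junta*, that is, a function of the number of components in a reference set (Proposition 5.7). Finally, each ideal sampler is a Doob $h$-transform of a base GFlowNet (Proposition 5.11), although no efficient way of computing $h$ is given.

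We strengthen the two positive results. On the one hand, the restriction to juntas can be dropped. The hardness proof uses an exponentially narrow stratum, and we show that this is the only obstacle on spaces described by circuits. On the other hand, the Doob transform can be made algorithmic. This requires relative approximations to the mass between two thresholds, whereas the existing schemes for knapsack counting handle one threshold (Appendix B). In summary, we contribute the following.

1. We compute exact masks for every modular function, in time polynomial in the resolution of the stratum (Theorem 3.4).
2. For circuit rewards, we give a deterministic fully polynomial approximation scheme for the Doob transform, a policy with uniformly small balance loss, and an exact sampler (Theorem 3.4).
3. We show that the running time and the hypotheses are sharp in four respects (Proposition 3.8).
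4. Beyond circuits, we characterize when masks are tractable (Propositions 4.1–4.3). We also estimate and sample multidimensional strata of determinantal rewards for most thresholds (Theorem 4.4).

All proofs are in Appendix A.

## 2 Preliminaries

**Definitions.** Objects are multisets $x\in\{0,\dots,B\}^n$ of size $|x|=\sum_c x_c$; sets correspond to $B=1$. The reward $R$ is positive on a nonempty space $\mathcal X$ and zero elsewhere. A *state* is a multiset $s$ with $s\le x$ for some $x\in\mathcal X$, and $s_o=0$. A transition adds one component, or stops at some $x\in\mathcal X$ and produces the terminal state $x^\top$. Trajectories have at most $L=nB+1$ transitions.

A *modular function* is $\psi(x)=\sum_c w_cx_c$, with rational weights of either sign written in binary. Its extreme values on $\mathcal X$ are $\psi_{\min}$ and $\psi_{\max}$. We write $y\approx_\epsilon z$ if $e^{-\epsilon}z\le y\le e^{\epsilon}z$. In particular, $y=0$ exactly when $z=0$.

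**GFlowNets.** We fix the backward policy that removes a uniformly random element: $p_B(x^\top,x)=1$ and $p_B(s,s-e_c)=s_c/|s|$. For sets, this is the usual uniform backward policy. The backward walk from $x^\top$ visits $s\le x$ with probability
$$
\beta(s\mid x)=\binom{|x|}{|s|}^{-1}\prod_{c}\binom{x_c}{s_c},\tag{1}
$$
and $\beta(s\mid x)=0$ if $s\not\le x$.

A mixture is specified by posterior weights $q_k(x)\ge0$ with $\sum_kq_k(x)=1$. Let $\mathcal X_k\subseteq\mathcal X$ be the support of $q_k$, and let $Z_k=\sum_xR(x)q_k(x)$. The *mixed trajectory balance* (MTB) condition of da Silva et al. (2026), which extends that of Malkin et al. (2022), is
$$
Z_k\,p_F^{(k)}(s_o,\tau)=R(x)\,q_k(x)\,p_B(x,\tau)\tag{2}
$$
for each trajectory $\tau$ ending at $x^\top$. The loss $\mathcal L_{\rm TB}$ is the squared logarithm of the ratio of the two sides. The *mask* at $s$ records whether some $x\in\mathcal X_k$ satisfies $x\ge s$.

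**Circuits.** We use the smooth, decomposable circuits of tractable inference (Darwiche, 2003).

**Definition 2.1 (Circuit).** A *circuit* is a directed acyclic graph with three kinds of gates and positive rational coefficients.

- A *leaf* computes $\alpha\,\mathbb 1[x_c=j]$ and has scope $\{c\}$.
- A *sum* computes a positive linear combination of one or two children. These have a common scope, which the sum inherits.
- A *product* multiplies two children with disjoint scopes. Its scope is their union.

The root has scope $[n]$. The circuit is *skew* if every product has a leaf child.

Product rewards on all multisets, or on those of a prescribed size, have skew circuits of polynomial size. So do hidden Markov models and mixtures of these rewards.

## 3 Stratum Conditioning at Bounded Resolution

We start with the parameter that controls the cost of conditioning.

**Definition 3.1 (Resolution).** The *resolution* of an interval $I$ with rational endpoints $a<b$ is
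$$
\rho(I)=\max\left\{1,\ \frac{\min\{b-\psi_{\min},\ \psi_{\max}-a\}}{b-a}\right\}.
$$
If $q_k(x)=\sum_j\alpha_j\mathbb 1[\psi(x)\in I_j]$ with positive rationals $\alpha_j$, the resolution of $q_k$ is $\rho=\max_j\rho(I_j)$.

**Remark 3.2 (Common strata).**

- *Equal-width strata.* Let $w\ge0$ and $\Psi=B\sum_cw_c$. Remark 5.5 of da Silva et al. (2026) cuts $[0,\Psi+1)$ into $K$ half-open intervals of equal length. Then $\rho\le K$, whatever the weights.
- *Symmetric juntas.* A stratum is a union of unit intervals for the modular function $\sum_{c\in r}x_c$, where $r$ is the reference set. Hence $\rho\le nB+1$.
- *Knapsack constraints.* The set $\{\psi\le b\}$ has $\rho=1$.
- *Subset Sum.* A unit interval with binary weights can have exponential $\rho$. These are the instances behind their Proposition 5.6.

### 3.1 A Constructive Doob $h$-transform

We first express the transform through flows. Let
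$$
F(s)=\sum_xR(x)\beta(s\mid x),\qquad F_k(s)=\sum_xR(x)q_k(x)\beta(s\mid x),
$$
with $F(x^\top)=R(x)$ and $F_k(x^\top)=R(x)q_k(x)$. The base policy balanced against $p_B$ is $p_F(s,s')=F(s')p_B(s',s)/F(s)$. The next lemma is a standard flow identity (Bengio et al., 2023; Garipov et al., 2023).

**Lemma 3.3 (The transform as a ratio of flows).** *The function $h_k=F_k/F$ is harmonic for $p_F$ and equals $q_k$ on terminal states. Wherever $F_k(s)>0$, the Doob transform is*
$$
p_F^{(k)}(s,s')=p_F(s,s')\frac{h_k(s')}{h_k(s)}=\frac{F_k(s')\,p_B(s',s)}{F_k(s)}.
$$
*If $\mathcal X_k\neq\emptyset$, it satisfies (2), with $Z_k=F_k(s_o)$.*

For a partition, $h_k(s)$ is the probability of ending in $\mathcal X_k$ when starting from $s$, as in da Silva et al. (2026). We now state our main result.

**Theorem 3.4 (Stratum conditioning for every modular function).** *Let $R$ be computed by a circuit, let $\psi$ be any modular function, and let $q_k$ have resolution $\rho$. Let $N$ be the bit length of these data, with $B$ in unary. Put $\omega=1$ for skew circuits and $\omega=2$ otherwise, and let $\epsilon\in(0,1]$ be rational.*

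1. ***Masks.** The mask at any state is computed exactly and deterministically in time $\rho^\omega\operatorname{poly}(N)$. This holds for an arbitrary reward, provided $\mathcal X$ is the support of the circuit. For $\mathcal X=\{0,1\}^n$, $O(n\rho)$ arithmetic operations per interval suffice.*
2. ***Doob transform.** For any state $s$, a deterministic algorithm returns $\hat F_k(s)\approx_\epsilon F_k(s)$ and $\hat h_k(s)\approx_\epsilon h_k(s)$ in time $\rho^\omega\operatorname{poly}(N,1/\epsilon)$.*
3. ***Balance.** If $\mathcal X_k\ne\emptyset$, there are a number $\hat Z_k$ and a policy $\hat p_F^{(k)}$, both evaluable deterministically in time $\rho^\omega\operatorname{poly}(N,1/\epsilon)$, with the following properties. The policy always ends in $\mathcal X_k$, and $\mathcal L_{\rm TB}\le\epsilon^2$ on every trajectory ending in $\mathcal X_k$.*
4. ***Exact sampling.** If $\mathcal X_k\ne\emptyset$, a trajectory with law exactly $p_F^{(k)}$ is drawn in expected time $\rho^\omega\operatorname{poly}(N)$.*

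By Remark 3.2, part 1 contains the junta result for sets and bounded multisets. It also shows that on these spaces equal-width strata are tractable for all weights whenever $K$ is polynomial. No bound in the theorem requires $Z_k/\sum_xR(x)$ to be large, which matters already for three strata.

**Example 3.5 (A stratum hidden between two tails).** Take positive integers $w_1,\dots,w_n$ with sum $S$, and add a component of weight $2S$. Let $R$ be uniform on all subsets, and let $K=3$. The middle stratum is $[S+\frac13,2S+\frac23)$, and it contains a single set. The outer strata contain $2^n$ and $2^n-1$ sets. Rejection sampling from $R$ therefore needs $2^{n+1}$ draws on average. Subtracting two one-sided counts, from either end, needs relative accuracy of order $2^{-n}$.

The theorem rests on a counting procedure that never subtracts one estimate from another.

**Proposition 3.6 (Counting between two thresholds).** *Let a circuit with $m$ gates and bit length $N$ compute $f$. Let $I$ be an interval with endpoints $a<b$, let $\rho\ge1$, and assume $b-\min_{f(x)>0}\psi(x)\le\rho(b-a)$. Put $\mu(I)=\sum_{x:\psi(x)\in I}f(x)$.*

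*We can deterministically decide whether $\mu(I)>0$ with $\sigma=O(\rho)$, and compute $\hat\mu\approx_\epsilon\mu(I)$ with $\sigma=O(\rho mN/\epsilon)$, at the following cost: $O(m\sigma)$ arithmetic operations for skew circuits, and $O(m\sigma^2\log(2\sigma))$ otherwise. All numbers have polynomial bit length.*

Informally, we store at each gate a compressed version of the distribution of $\psi$. We cut the line into buckets of length $b-a$, and preserve the mass of every prefix and every suffix of every bucket up to a small relative error. An interval of length at least $b-a$ is a disjoint union of such pieces. Since translations preserve length, the guarantee survives convolution.

**Remark 3.7 (Sequences).** The proof applies unchanged to $\psi(x)=\sum_cw_c(x_c)$ with arbitrary tables $w_c$. It also covers left-to-right generation, where $\beta(s\mid x)$ indicates that $s$ is a prefix of $x$.

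### 3.2 Limits of Stratum Conditioning

We next show that four natural strengthenings fail.

**Proposition 3.8 (Sharpness).** *Let $\mathcal X=\{0,1\}^n$.*

1. *Under SETH, for no $\eta>0$ can masks for $K$ equal-width strata be computed in time $K^{1-\eta}\operatorname{poly}(N)$.*
2. *Computing $h_k(s_o)$ exactly is #P-hard, even for uniform $R$ and $\rho=1$.*
3. *For two modular functions with two equal-width strata each, deciding whether a stratum of the first meets a stratum of the second is NP-hard.*
4. *If $R$ is only assumed evaluable in polynomial time, approximating $h_k(s_o)$ within a factor of two is NP-hard, even for $K=2$.*

A relative approximation of $h_k$ determines the mask. Part 1 thus shows that the exponent $\omega=1$ is optimal for skew circuits in both of the first two parts of Theorem 3.4.

## 4 Stratum Conditioning Beyond Circuits

We now let $B=1$ and drop the circuit assumption. Throughout, $N$ is the bit length of the input.

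### 4.1 Masks on General Spaces

For $w\ne0$ and a stratum $I=[a,b)$, put $\kappa=\|w\|_1/(b-a)$. Equal-width strata have $\kappa<K$.

**Proposition 4.1 (Characterization of tractable spaces).** *For any family of spaces $\mathcal X\subseteq\{0,1\}^n$, the following are equivalent.*

1. *Masks for all modular functions are computable in time $\operatorname{poly}(N,\kappa)$.*
2. *For integer vectors $u,v$ and an integer $t$, the value $\min\{v\cdot x:x\in\mathcal X,\ u\cdot x=t\}$ is computable in time $\operatorname{poly}(N,\|u\|_1)$.*

When there are few strata, ordinary linear optimization is often enough. Call $\mathcal X$ *hereditary* if it is closed under taking subsets.

**Proposition 4.2 (Hereditary spaces and matroids).** *Let $\mathcal X$ be hereditary, or let it consist of the bases of a matroid with $w\ge0$. Each mask is computed with at most $2^{\lceil\kappa\rceil}$ linear optimizations over $\mathcal X$. Conversely, linear optimization reduces in polynomial time to masks with $\kappa\le1$.*

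Thus $2^K$ optimizations suffice for equal-width strata. This gives polynomial-time masks at fixed $K$ for matchings, forests and spanning trees.

Exponential dependence on $K$ is unavoidable in this oracle model. In proving their Theorem 7.1, Lee, Onn and Weismantel (2008) construct hereditary spaces on $4m$ components, half of weight 2 and half of weight 3. A deterministic algorithm needs at least $2^m$ optimizations to decide whether the weight $5m-1$ occurs. This is a mask for $K=10m+1$.

Some assumption on the space is needed even for juntas. The proof of Proposition 5.7 in da Silva et al. (2026) treats every completion of a state as feasible, and the statement does not extend to constrained spaces unless P = NP.

**Proposition 4.3 (Juntas on acyclic graphs).** *Let $\mathcal X$ be the directed acyclic graphs on a node set, and let $\psi(x)=\#(x\cap r)$ for a given set $r$ of arcs. The mask at $s_o$ is NP-hard for three equal-width strata.*

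### 4.2 Several Modular Functions

The hardness in Proposition 3.8(3) requires carefully placed thresholds. To see this, let $\psi=(\psi_1,\dots,\psi_d)$ be modular, with each weight vector of $\ell_1$-norm at most $\kappa$, where $\kappa\ge1$. After rescaling, we take the strata to be unit cells. For an offset $\theta\in[0,1)^d$ and $k\in\mathbb Z^d$, let
$$
\mathcal X_k=\{x\in\mathcal X:\psi(x)\in\theta+k+[0,1)^d\}.
$$
We assume that $R$ is integer-valued, with total mass at most $2^N$. We also assume that $P(z)=\sum_xR(x)\prod_cz_c^{x_c}$ is evaluable in polynomial time at rational points. After clearing denominators, this includes circuits, determinantal point processes and weighted spanning trees.

**Theorem 4.4 (Most grids are tractable).** *Fix $d$, and let $\epsilon,\eta\in(0,1)$ be rational. There is a set of offsets of volume at least $1-\eta$ on which the following hold for all $k$ simultaneously.*

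1. *A deterministic algorithm returns $\hat Z_k\approx_\epsilon Z_k$ in time $\operatorname{poly}(N,\kappa,1/\epsilon,1/\eta)$.*
2. *If $\mathcal X_k\ne\emptyset$, it can be sampled exactly in proportion to $R$, in expected time of the same order.*

*At any other offset, the algorithm either meets these guarantees or reports failure.*

## 5 Conclusions

We asked which modular functions can be used to stratify a GFlowNet. On spaces described by circuits, all of them can, provided the strata are not too narrow. For circuit rewards, the ideal conditioned samplers can also be computed to any relative accuracy. These are computational guarantees, and they do not address the speed of gradient-based training. It remains to determine whether the quadratic dependence on $\rho$ is needed for general circuits, and to treat learned backward policies.

## A Proofs

### A.1 Proof of Lemma 3.3

A backward walk that visits a nonterminal state $s$ enters it from exactly one child. With $\beta(y^\top\mid x)=\mathbb 1[y=x]$, this gives $\beta(s\mid x)=\sum_{s'}\beta(s'\mid x)p_B(s',s)$. Summing against $Rq_k$ yields
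$$
F_k(s)=\sum_{s'}F_k(s')\,p_B(s',s),\tag{3}
$$
and the same identity holds for $F$. Dividing (3) by $F(s)>0$ shows that $h_k$ is harmonic. The formula for $p_F^{(k)}$ follows by substitution. Multiplying it along a trajectory ending in $\mathcal X_k$, the flows telescope to (2). Other trajectories have probability zero. Finally, $\beta(s_o\mid x)=1$ gives $F_k(s_o)=Z_k$. ∎

### A.2 Proof of Proposition 3.6

We begin by compressing a measure from both ends.

**Lemma A.1 (Two-sided compression).** *Let $\nu$ be a finitely supported measure on $\mathbb R$ with total mass at most $U$ and all atoms of mass at least $1/D$. Let $\delta\in(0,1]$. By merging atoms, we can obtain a measure $\nu'$ with $O((1+\log(DU))/\delta)$ atoms such that $\operatorname{supp}\nu'\subseteq\operatorname{supp}\nu$ and $\nu'(H)\approx_\delta\nu(H)$ for every half-line $H$. The cost is linear in the length of the sorted list of atoms.*

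*Proof.* For a run $G$ of consecutive atoms, let $l(G)$ and $r(G)$ be the masses strictly to its left and to its right. Call $G$ *light* if $\nu(G)\le\delta\min\{l(G),r(G)\}$.

Scan the atoms from left to right. Open a group at the first unassigned atom, and add the next atom as long as the enlarged group is light. Then move the mass of each group to its first atom. Every group with at least two atoms is light.

A half-line $H$ splits at most one group. If it splits none, then $\nu'(H)=\nu(H)$. If it splits $G$, then $G$ is light. Moreover, $H$ contains all atoms on one side of $G$ and none on the other. Let $A$ be the mass on the contained side. Both $\nu(H)$ and $\nu'(H)$ lie in $[A,A+\nu(G)]\subseteq[A,(1+\delta)A]$, which proves the approximation.

To count the groups, let $G,G'$ be consecutive. The union of $G$ with the first atom of $G'$ is not light. Enlarging a run increases its mass and does not increase $l$ or $r$, so $G\cup G'$ is not light either. Hence passing over $G\cup G'$ multiplies the mass on the left by more than $1+\delta$, or divides the mass on the right by more than $1+\delta$.

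Arrange the groups in consecutive pairs. Except at the first and last pairs, these two masses stay in $[1/D,U]$. There are therefore at most $2+2\log_{1+\delta}(DU)$ pairs. ∎

**Setup.** Put $W=b-a$, $T=b-\min_{f(x)>0}\psi(x)$ and $\delta=\epsilon/m$. If $T<0$, then $\mu(I)=0$. We may thus assume $0\le T\le\rho W$.

For a gate $v$, let $\mu_v$ be the image of the function computed at $v$ under the part of $\psi$ supported on the scope of $v$. At a leaf $\alpha\mathbb 1[x_c=j]$, it is an atom of mass $\alpha$ at $jw_c$. At a sum, it is the corresponding combination of the children's measures. At a product, it is their convolution, because the scopes are disjoint.

We compute $t_v=\min\operatorname{supp}\mu_v$ exactly, taking minima at sums and adding at products. Let $m_v$ be the number of gates in the subcircuit rooted at $v$. Every gate has a nonempty scope contained in those of its ancestors. Consequently, the subcircuits of the two children of a product share no gate.

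Call an interval $J$ *admissible for $v$* if it has length at least $W$ and $J\subseteq(-\infty,t_v+T]$. We construct measures $\nu_v$ with $\operatorname{supp}\nu_v\subseteq\operatorname{supp}\mu_v$ and
$$
\nu_v(J)\approx_{\delta m_v}\mu_v(J)\quad\text{for every $J$ admissible for $v$.}\tag{4}
$$
The interval $I$ is admissible for the root, so we may return $\hat\mu=\nu_{\rm root}(I)$. At leaves, we take $\nu_v=\mu_v$. At any other gate, we first apply the gate to the children's approximations, obtaining $\tilde\nu_v$, and then compress.

**Sum gates.** Each child $u$ has $t_u\ge t_v$. An interval admissible for $v$ is thus admissible for $u$. Positive combinations preserve relative errors, so $\tilde\nu_v(J)\approx_{\delta(m_v-1)}\mu_v(J)$.

**Product gates.** Let the children be $u,u'$, so that $t_v=t_u+t_{u'}$. If $J$ is admissible for $v$ and $t\ge t_{u'}$, then $J-t$ is admissible for $u$. The same holds with the children exchanged. Using (4) once for each child,
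$$
\begin{aligned}
\tilde\nu_v(J)=\sum_t\nu_{u'}(\{t\})\,\nu_u(J-t)
&\approx_{\delta m_u}\sum_t\nu_{u'}(\{t\})\,\mu_u(J-t)\\
&=\sum_t\mu_u(\{t\})\,\nu_{u'}(J-t)\approx_{\delta m_{u'}}\mu_v(J).
\end{aligned}
$$
Since $m_u+m_{u'}=m_v-1$, the error is again at most $\delta(m_v-1)$.

**Compression.** Discard the atoms of $\tilde\nu_v$ above $t_v+T$. This changes the mass of no admissible interval. The remaining atoms lie in at most $\rho+1$ buckets $[t_v+iW,\,t_v+(i+1)W)$. Apply Lemma A.1 separately in each bucket, and call the result $\nu_v$.

Two points of one bucket are less than $W$ apart, so they cannot lie on opposite sides of an admissible $J$. The intersection of $J$ with a bucket therefore equals the intersection of some half-line with that bucket. Summing over the buckets gives $\nu_v(J)\approx_\delta\tilde\nu_v(J)$, which proves (4).

**Cost.** Let $D_v$ be the product of the denominators of the coefficients in the subcircuit of $v$. Let $U_v$ be the product of $1+\alpha$ over these coefficients $\alpha$. By induction, every atom of $\tilde\nu_v$ and of $\nu_v$ has mass a positive integer multiple of $1/D_v$, and the total mass is at most $U_v$. At products, this uses that the two subcircuits are disjoint. Merging and discarding atoms preserve both properties.

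Since $\log(D_vU_v)=O(N)$, each $\nu_v$ has at most $\sigma=O(\rho N/\delta)$ atoms. Their masses have polynomial bit length. So do their positions, which are values of $\psi$ on partial assignments.

A sum merges two sorted lists, and a product with a leaf shifts and rescales one list. Each costs $O(\sigma)$ operations. A general product forms and sorts at most $\sigma^2$ atoms. This gives the stated bounds for $\hat\mu$.

**Deciding positivity.** Run the same recursion on supports, keeping only the smallest and largest point of each bucket. A half-line meets a finite set exactly when it contains one of its two extreme points. The induction above therefore goes through with "$\approx$" replaced by "both zero or both positive". Each gate now stores at most $2(\rho+1)$ points. ∎

### A.3 Proof of Theorem 3.4

Let $f$ be computed by a circuit and supported in $\mathcal X$. Consider an interval $I_j$ with endpoints $a<b$. By Definition 3.1, either $b-\psi_{\min}\le\rho(b-a)$ or $\psi_{\max}-a\le\rho(b-a)$. Proposition 3.6 then applies to $(\psi,I_j)$ or to $(-\psi,-I_j)$, respectively. The extreme values are computed in one pass over the circuit. Since $\log\rho\le\operatorname{poly}(N)$, logarithmic factors are absorbed in the stated bounds.

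**Part 1.** Set to zero each leaf $\alpha\mathbb 1[x_c=j]$ with $j<s_c$, and remove the gates that become zero. If the root disappears, the stratum is unreachable. Otherwise, the remaining circuit has support $\{x\in\mathcal X:x\ge s\}$, and we test each $I_j$ with Proposition 3.6. The space $\{0,1\}^n$ is the support of a skew circuit with $O(n)$ gates, which gives the last claim.

**Part 2.** We build a circuit for $f_s(x)=R(x)\beta(s\mid x)$.

First, multiply each leaf $\alpha\mathbb 1[x_c=j]$ by $\binom j{s_c}$ and remove zero gates. Each term in the expansion of a circuit uses exactly one leaf per component. The result thus computes $R(x)\prod_c\binom{x_c}{s_c}$.

Next, replace each gate $v$ by gates $(v,\ell)$, for $0\le\ell\le nB$. The gate $(v,\ell)$ computes the restriction of $v$ to assignments of size $\ell$ on its scope. Sums act separately on each $\ell$. At a product, $(v,\ell)$ is the sum over $i$ of the products of $(u,i)$ and $(u',\ell-i)$. We again omit zero gates. A leaf is nonzero for only one size, so skewness is preserved.

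Finally, add the gates $({\rm root},\ell)$ for $\ell\ge|s|$, with coefficients $\binom\ell{|s|}^{-1}$. By (1), the result computes $f_s$, and it has polynomial bit length. Now
$$
F_k(s)=\sum_j\alpha_j\sum_{x:\psi(x)\in I_j}f_s(x).
$$
Approximating each inner sum by Proposition 3.6 gives $\hat F_k(s)$. The total mass $F(s)$ of $f_s$ is computed exactly in one pass, and we set $\hat h_k(s)=\hat F_k(s)/F(s)$.

**Part 3.** Use part 2 with accuracy $\delta=\epsilon/(2L+1)$, and use exact values at terminal states. Put $\hat Z_k=\hat F_k(s_o)$ and, wherever $F_k(s)>0$,
$$
\hat p_F^{(k)}(s,s')=\frac{\hat F_k(s')\,p_B(s',s)}{\sum_{s''}\hat F_k(s'')\,p_B(s'',s)}.
$$
By (3), the denominator is $\approx_\delta F_k(s)$. Hence $\hat p_F^{(k)}(s,s')\approx_{2\delta}p_F^{(k)}(s,s')$. In particular, the two policies have the same support. Multiplying over at most $L$ transitions and using (2),
$$
\hat Z_k\,\hat p_F^{(k)}(s_o,\tau)\approx_\epsilon R(x)q_k(x)p_B(x,\tau).\tag{5}
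$$
This is the claimed bound on the loss. A state has at most $n+1$ children, so the running time follows from part 2.

**Part 4.** Take $\epsilon=1/2$ in part 3. Draw $\tau$ from $\hat p_F^{(k)}$, and accept it with probability
$$
\frac{R(x)q_k(x)p_B(x,\tau)}{2\hat Z_k\,\hat p_F^{(k)}(s_o,\tau)}.
$$
By (5), this rational number lies in $[e^{-1/2}/2,\,e^{1/2}/2]\subset(1/4,1)$. Repeat until acceptance, which takes fewer than four rounds on average. The output has probability proportional to $R(x)q_k(x)p_B(x,\tau)$, so its law is $p_F^{(k)}$ by (2). Rational probabilities can be simulated exactly with fair bits in expected polynomial time. ∎

### A.4 Proof of Proposition 3.8

**Part 1.** Abboud et al. (2019) prove the following under SETH. For each $\eta'>0$, there is $\delta>0$ such that Subset Sum with $n$ items and target $T$ has no $O(T^{1-\eta'}2^{\delta n})$-time algorithm.

Given an instance, discard the items larger than $T$. We may assume that the remaining items sum to at least $T$. With $K=\sum_cw_c+1\le nT+1$, the equal-width strata are unit intervals, and the instance asks for the mask of $[T,T+1)$ at $s_o$. The assumed algorithm would take time $O(T^{1-\eta/2}2^{\delta n})$ for every $\delta>0$, a contradiction.

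**Part 2.** For the stratum $\{\psi\le b\}$, the number $2^nh_k(s_o)$ counts knapsack solutions. This count is #P-hard (see Gopalan et al., 2010).

**Part 3.** Take an instance $w$ of Partition with total $2T$, which is NP-hard (Karp, 1972). Add two components with indicators $y_1,y_2$, and put $\psi_i=2\,w\cdot x+y_i$. For each function, the two strata are separated at $2T+1$. The conditions $\psi_1\ge2T+1$ and $\psi_2<2T+1$ imply $w\cdot x\ge T$ and $w\cdot x\le T$. Conversely, if $w\cdot x=T$, both hold with $y_1=1$ and $y_2=0$.

**Part 4.** Let $\varphi$ be a Boolean formula in $x_1,\dots,x_{n-1}$, with $n\ge3$. Put $R(x)=4^n$ if $x_n=1$ and $\varphi$ holds, and $R(x)=1$ otherwise. Let $\psi(x)=x_n$. For the stratum $\{x_n=0\}$, the value $h_k(s_o)$ is $1/2$ if $\varphi$ is unsatisfiable, and at most $2^{-n-1}$ otherwise. A factor-two approximation separates these cases. ∎

### A.5 Proof of Proposition 4.1

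We use a standard device to prescribe coordinates in a linear objective. Charge a penalty, larger than twice the $\ell_1$-norm of the objective, for each violated prescription. The optimal value then reveals whether the prescriptions are feasible and, if so, the constrained optimum.

**(2) implies (1).** Put $W=b-a$ and $u_c=\lfloor(n+1)w_c/W\rfloor$, so that $\|u\|_1\le(n+1)\kappa+n$. Each difference $w_c-u_cW/(n+1)$ lies in $[0,W/(n+1))$. Hence $\psi$ varies by less than $W$ on each level set of $u$.

A finite set of diameter less than $W$ meets $I$ exactly when its minimum or its maximum lies in $I$. It thus suffices to minimize and maximize $\psi$ over $\{x\in\mathcal X:x\ge s,\ u\cdot x=t\}$, for each integer $t$ with $|t|\le\|u\|_1$.

**(1) implies (2).** We may assume $u\neq0$, since for $u=0$ the argument below applies unchanged unless also $v=0$, which is trivial. Put $M=\|v\|_1+1$ and $w=4Mu+v$. For an integer $\theta\in[-M,M]$, we have
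$$
w\cdot x\in[4Mt-2M,\ 4Mt+\theta)\iff u\cdot x=t\ \text{ and }\ v\cdot x<\theta,
$$
because $|v\cdot x|<M$. This interval has length at least $M$, so $\kappa\le4\|u\|_1+1$. The choice $\theta=M$ tests feasibility, and binary search on $\theta$ finds the optimum. ∎

### A.6 Proof of Proposition 4.2

Put $W=b-a$, and call $c$ *heavy* if $|w_c|>W$. There are fewer than $\kappa$ heavy components, and hence at most $\lceil\kappa\rceil-1$.

For each set $H$ of heavy components containing those of $s$, let $\mathcal X_H$ consist of the $x\in\mathcal X$ that contain $s$ and have heavy part $H$. Two optimizations with penalties either show that $\mathcal X_H$ is empty or give the extreme values of $\psi$ on it. Let $x^-$ and $x^+$ attain the minimum and the maximum.

There is a path from $x^-$ to $x^+$ inside $\mathcal X_H$ along which each step changes $\psi$ by at most $W$.

- If $\mathcal X$ is hereditary, remove components one at a time until $s\cup H$ is reached, and then add those of $x^+$. None of these components is heavy.
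- For matroid bases, use single exchanges that move $x^-$ towards $x^+$. The exchanged components lie in the symmetric difference of $x^-$ and $x^+$. They are therefore outside $s$ and have weights in $[0,W]$.

It follows that $\psi(\mathcal X_H)$ meets $[a,b)$ exactly when $\psi(x^-)<b$ and $\psi(x^+)\ge a$. Necessity is clear. For sufficiency, take the first set on the path with value at least $a$. It is either $x^-$ or follows a set with value below $a$, so its value is less than $b$. In total, we use at most $2\cdot2^{\lceil\kappa\rceil-1}$ optimizations.

Conversely, for $|t|\le\|w\|_1$, the stratum $[t,\,t+2\|w\|_1+1)$ has $\kappa\le1$. It is nonempty exactly when $\psi_{\max}\ge t$. After clearing denominators, binary search gives $\psi_{\max}$. ∎

### A.7 Proof of Proposition 4.3

Given a digraph with $m$ arcs and an integer $0\le t\le m$, it is NP-hard to decide whether the largest acyclic set of arcs has size $\mathrm{OPT}\ge t$ (Karp, 1972). On new nodes, add $p$ disjoint arcs and $q$ disjoint directed two-cycles, where $q-p=3t-2m-2$ and $\min\{p,q\}=0$.

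Let $r$ be the resulting set of $m+p+2q$ arcs. Then $\psi_{\max}=\mathrm{OPT}+p+q$. The top stratum is nonempty exactly when
$$
3(\mathrm{OPT}+p+q)\ge2(m+p+2q+1),
$$
which simplifies to $\mathrm{OPT}\ge t$. ∎

### A.8 Proof of Theorem 4.4

Let $\mu$ be the image of $R$ under $\psi$, and fix $k$. Write $Q=\theta+k+[0,1)^d$. Let $Q^{+r}$ and $Q^{-r}$ be the half-open boxes obtained by moving every face of $Q$ outwards or inwards by $r$. Let $\gamma\in(0,1/2)$ be a rational number, to be chosen below.

**A random cell is stable.** We first show that, for uniform $\theta$,
$$
\Pr\big[\mu(Q^{+\gamma})>(1+\epsilon)\,\mu(Q^{-\gamma})\big]\le2d\gamma+2^{d+2}d\gamma(N+1)/\epsilon.\tag{6}
$$
For $\sigma\in\{-,+\}^d$ and $\ell\in\mathbb R^d$, consider the box whose $i$th factor is $[k_i+1-\ell_i,\,k_i+1)$ if $\sigma_i=-$, and $[k_i+1,\,k_i+1+\ell_i)$ if $\sigma_i=+$. A factor is empty when $\ell_i\le0$. The mass $M_\sigma(\ell)$ of this box is an integer in $[0,2^N]$ and is nondecreasing in each $\ell_i$.

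Put $\ell_i^\sigma=1-\theta_i$ if $\sigma_i=-$, and $\ell_i^\sigma=\theta_i$ otherwise. Each $\ell^\sigma$ is uniform on the unit cube. Except with probability $2d\gamma$, we have $\theta\in[\gamma,1-\gamma]^d$, and then
$$
\mu(Q^{\pm\gamma})=\sum_\sigma M_\sigma(\ell^\sigma\pm\gamma\mathbf 1).\tag{7}
$$

Define $G_\sigma=1+\ln M_\sigma$ where $M_\sigma>0$, and $G_\sigma=0$ elsewhere. This function is nondecreasing and takes values in $[0,N+1]$. Hence
$$
\Delta_\sigma=G_\sigma(\ell^\sigma+\gamma\mathbf 1)-G_\sigma(\ell^\sigma-\gamma\mathbf 1)
$$
is nonnegative. Its expectation is the difference of the integrals of $G_\sigma$ over two translates of the unit cube. The part of the first translate outside the second has volume at most $2d\gamma$. Thus $\mathbb E\Delta_\sigma\le2d\gamma(N+1)$, and Markov's inequality gives
$$
\Pr[\Delta_\sigma>\epsilon/2]\le4d\gamma(N+1)/\epsilon.
$$
If $\Delta_\sigma\le\epsilon/2<1$, the two masses are both zero, or their ratio is at most $e^{\epsilon/2}\le1+\epsilon$. A union bound over $\sigma$, together with (7), proves (6).

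The values of $\psi$ lie in $[-\kappa,\kappa]^d$. At most $(2\kappa+4)^d$ indices $k$ can therefore have $\mu(Q^{+\gamma})>0$ for some offset. We choose $1/\gamma$ to be an integer of size $\operatorname{poly}(N,\kappa,1/\epsilon,1/\eta)$ for which the sum of (6) over these indices is at most $\eta$. Call an offset *good* if it avoids all these events.

**Estimation.** Round every weight down to a multiple of $\gamma/(2n)$. This gives $\tilde\psi$ with $0\le\psi_i-\tilde\psi_i<\gamma/2$. Put $A^\pm=\{x\in\mathcal X:\tilde\psi(x)\in Q^{\pm\gamma/2}\}$. Within $\mathcal X$,
$$
\{\psi\in Q^{-\gamma}\}\subseteq A^-\subseteq\mathcal X_k\subseteq A^+\subseteq\{\psi\in Q^{+\gamma}\}.\tag{8}
$$
Let $u_{ic}$ be the rounded weights multiplied by $2n/\gamma$. Substituting $z_c=\prod_iy_i^{u_{ic}}$ in $P$ gives a Laurent polynomial in $d$ variables, with exponents bounded by $2n\kappa/\gamma+n$ in absolute value. Interpolation recovers its coefficients in polynomial time. These give the total rewards $R(A^-)$ and $R(A^+)$ exactly.

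We return $\hat Z_k=R(A^-)$ if $R(A^+)\le(1+\epsilon)R(A^-)$, and report failure otherwise. By (8), every returned estimate is correct, and failure never occurs at a good offset.

**Sampling.** We can also compute the reward of the part of $A^+$ that agrees with any partial assignment. Set $z_c=0$ for the excluded components. Multiply $z_c$ by one fresh variable $t$ for each of the $j$ included components, and extract the coefficient of $t^j$.

Choosing the components one at a time then samples $A^+$ exactly in proportion to $R$. We accept the sample if it lies in $\mathcal X_k$. When the test above succeeds and $\mathcal X_k\ne\emptyset$, the acceptance probability is at least $1/(1+\epsilon)\ge1/2$. ∎

## B Related works

The SC framework, the MTB condition and the interpretation through Doob's transform are due to da Silva et al. (2026). Reweighting a GFlowNet by the conditional probability of a label also appears in Garipov et al. (2023). Pachet and Roy (2026) study the hardness of conditioning general autoregressive models, in the spirit of Proposition 3.8(4).

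The closest algorithmic results concern one-sided knapsack counting. Štefankovič et al. (2010) and Gopalan et al. (2010) gave deterministic approximation schemes. Theorem 1.6 of the latter allows distributions generated by small-width branching programs, and Li and Shi (2013) treat sums of independent variables. Recent work has greatly reduced the running time for the uniform distribution (Jin et al., 2026; Chen et al., 2026), and we do not improve those times. All of these problems have resolution one. The multidimensional scheme of Gopalan et al. uses upper bounds on nonnegative linear forms, so it does not express a two-sided stratum. We know of no earlier relative-error scheme for two-sided constraints with running time polynomial in the resolution.

Our proof of Proposition 3.6 combines two known ideas. Halman (2016) and Gawrychowski et al. (2018) compress prefix sums and propagate the errors through convolution. Kellerer et al. (2003) keep the extreme subset sums of each bucket; see also Bringmann and Nakos (2021). Our mask algorithm on $\{0,1\}^n$ is essentially their trimming rule. The additional step is the two-sided compression of masses within buckets, with an invariant that is preserved by every gate. The passage from counting to sampling follows Jerrum et al. (1986).

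Propositions 4.1 and 4.2 use the classical devices of rounding and of enumerating large items. Lee et al. (2008) use the same penalty construction and prove the oracle lower bound quoted in Section 4.1. The interpolation in Theorem 4.4 is that of Celis et al. (2017), who handle constraints with polynomially bounded integer weights. Our treatment of binary weights through the stability of a random cell is inspired by the shifting strategy of Hochbaum and Maass (1985) and by smoothed analysis (Beier and Vöcking, 2006).
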